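# INFINITELY DIVISIBLE APPROXIMATION OF EMPIRICAL PROCESSES ON VAPNIK-ČERVONENKIS CLASSES, UNIFORMLY IN THE LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov's uniform limit theorem is extended to countable Vapnik-Červonenkis classes of functions with finite envelope. For a class of dimension $d$ and any underlying law, the probability that the sums stay below a boundary is approximated within $C(d\log 2n)^{1/2}n^{-1/4}$ by that of a suitably centered accompanying compound Poisson process, once the boundary is moved by $1/n$ times a quantile of the envelope. For countable classes of sets the boundary need not be moved, and the approximation characterizes the Vapnik-Červonenkis property. In $\mathbb R^m$, suitably centered accompanying laws approximate all $n$-fold convolutions in Kolmogorov's distance if and only if $\log m=o(\sqrt n)$.

**Key words.** Empirical processes; Vapnik-Červonenkis classes of functions; uniform limit theorems; accompanying laws; anti-concentration.

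## 1. Introduction

Alexander (1987) and Romo (1991) determined when the empirical process on a Vapnik-Červonenkis class of functions has a Gaussian or a Radon stable limit. Both theorems need conditions on the underlying law. On the real line there is a theorem that needs none: Kolmogorov (1956) proved that every $n$-fold convolution is close to an infinitely divisible law, with an error depending only on $n$. We ask whether the Vapnik-Červonenkis property gives a theorem of this kind for empirical processes.

Let $X_1,X_2,\dots$ be independent with law $P$ on $(S,\mathcal S)$. Let $\{\varepsilon_i\}$ be a Rademacher sequence and $N$ a Poisson variable of mean $n$, all these objects being independent. Throughout, $\mathcal F$ is a nonempty **countable** family of measurable real functions, with envelope $F=\sup_{f\in\mathcal F}|f|$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

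Put $T_j(f)=\sum_{i\le j}f(X_i)$. Each *centering* $a\in\mathbb R^{\mathcal F}$ defines an infinitely divisible *accompanying process*

$$Z_n^a(f)=na(f)+\sum_{i\le N}\big(f(X_i)-a(f)\big),\qquad f\in\mathcal F.$$

A *boundary* is a map $t:\mathcal F\to(-\infty,\infty]$, and $y\le t$ means that $y(f)\le t(f)$ for every $f$. We set

$$\Delta_n(\mathcal F,P,a)=\sup_t\big|\Pr\{T_n\le t\}-\Pr\{Z_n^a\le t\}\big|.$$

Since $t$ is arbitrary, this quantity does not change if both processes are given the same deterministic recentering or positive normalization. We call $P$ *symmetric* if $\{f(X_1):f\in\mathcal F\}$ has the same law as its negative.

The *dimension* of a class of sets is the largest cardinality of a set that it shatters. As in Romo (1991), $\mathcal F$ is a Vapnik-Červonenkis class if the graphs

$$G(f)=\{(x,s):0\le s\le f(x)\ \text{or}\ f(x)\le s\le0\}$$

form a class of finite dimension, which we call the dimension of $\mathcal F$.

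We use three standard facts about a class $\mathcal A$ of sets of dimension at most $d$, $d\ge1$ (see van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6). By Sauer's lemma, it has at most $(eh/d)^d$ traces on $h\ge d$ points. For any points $z_1,\dots,z_b$,

$$E\sup_{A\in\mathcal A}\Big|\sum_{j\le b}\varepsilon_jI_A(z_j)\Big|\le C(bd)^{1/2}.\tag{1.1}$$

If $\mathcal A$ is a countable class of measurable sets and the $z_j$ are independent and identically distributed, then

$$E\sup_{A\in\mathcal A}\Big|b^{-1}\sum_{j\le b}I_A(z_j)-\Pr\{z_1\in A\}\Big|\le C(d/b)^{1/2}.\tag{1.2}$$

We will apply these facts to blocks of observations. A *signed sample* of length $l$ is a sequence $z=((\sigma_1,x_1),\dots,(\sigma_l,x_l))$ in $\{-1,1\}\times S$, and we write $f(z)=\sum_i\sigma_if(x_i)$. Let $L_n(\mathcal F)\ge1$ be the dimension of the class of sets $\{z:f(z)\ge s\}$, $f\in\mathcal F$, $s\in\mathbb R$, in the space of signed samples of length at most $4n$. Replacing $\ge$ by $>$ gives the same traces on finite sets.

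**LEMMA 1.1.** (a) If $\mathcal F$ has $m$ elements, then $L_n(\mathcal F)\le C\log 2m$.

(b) Let $\alpha\ge e$ and $d\ge1$. If, for every $h\ge d$, $\mathcal F$ has at most $(\alpha h/d)^d$ restrictions to any $h$ points, then $L_n(\mathcal F)\le Cd\log(\alpha n)$.

PROOF. Suppose that $L$ signed samples are shattered. They involve at most $4nL$ points, and each restriction of $\mathcal F$ to these points produces at most $L+1$ subsets as $s$ varies. In case (a) this gives $2^L\le m(L+1)$. In case (b) we may assume that $y=L/d\ge1$. Then $2^L\le(4\alpha ny)^d(L+1)$ and $(L+1)^{1/d}\le 1+y$, so $2^y\le8\alpha ny^2$. Both assertions follow. ∎

The next inequality is Theorem 1 of Montgomery-Smith (1993).

**PROPOSITION 1.2.** If $\xi_1,\xi_2,\dots$ are independent and identically distributed real variables, $1\le j\le k$ and $s\ge0$, then

$$\Pr\{|\xi_1+\dots+\xi_j|>10s\}\le3\Pr\{|\xi_1+\dots+\xi_k|>s\}.$$

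For $U\subset\{-1,1\}^b$, let $J(U)=\sum_{j\le b}\Pr\{I_U(\varepsilon)\ne I_U(\varepsilon^{(j)})\}$, where $\varepsilon^{(j)}$ is $\varepsilon$ with its $j$-th sign reversed. The following lemma and its proof are those of Kane (2014), except that we do not estimate the right side by the number of sets.

**LEMMA 1.3.** Let $U_i\subset\{-1,1\}^b$ and $\sigma^i\in\{-1,1\}^b$, $i\ge1$. Assume that, for all $i$ and $j$, a point of $U_i$ remains in $U_i$ when its $j$-th coordinate is replaced by $\sigma_j^i$. Then

$$J\Big(\bigcup_iU_i\Big)\le2E\sup_i|\langle\sigma^i,\varepsilon\rangle|.$$

PROOF. Put $A_0=\emptyset$, $A_i=U_1\cup\dots\cup U_i$ and $R_i=A_i\setminus A_{i-1}$. Let $x,x'$ differ only in coordinate $j$, with $x_j=\sigma^i_j$. Then

$$|I_{A_i}(x)-I_{A_i}(x')|-|I_{A_{i-1}}(x)-I_{A_{i-1}}(x')|\le I_{R_i}(x)-I_{R_i}(x').$$

This is clear unless $x'\in R_i$ and $x\notin R_i$. In that case $x\in U_i$, hence $x\in A_{i-1}$, and both sides equal $-1$. Summing over all such pairs gives

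$$J(A_i)-J(A_{i-1})\le2E\big[I_{R_i}(\varepsilon)\langle\sigma^i,\varepsilon\rangle\big].$$

The $R_i$ are disjoint and only finitely many are nonempty, so summing over $i$ proves the lemma. ∎

We now recall the earlier work. For a single function, Le Cam (1965) obtained the rate $n^{-1/3}$ with centered accompanying laws. Arak showed that the optimal rate is $n^{-2/3}$ when all infinitely divisible laws are allowed (see Arak and Zaitsev (1988)). For $m$ functions, Presman (1973) obtained an infinitely divisible approximation with error $c(m)n^{-1/3}$. For symmetric laws, $\Delta_n\le c(m)n^{-1/2}$ with $a=0$; see Zaitsev (1988), and Götze and Zaitsev (2020, 2023), who state this for polyhedra with $m$ faces.

The constants $c(m)$ are not specified. Thus these results do not reach Vapnik-Červonenkis classes, which may have of order $n^d$ traces on the sample. Bounds logarithmic in $m$ are known for Gaussian approximation (Chernozhukov, Chetverikov and Kato (2017); Chernozhukov, Chetverikov, Kato and Koike (2026)), but they require moment or boundedness conditions relative to the variances.

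Theorem 2.2 below gives $\Delta_n\le CL_n(\mathcal F)^{1/2}n^{-1/4}$ for every $P$, with a centering defined by medians. Theorem 2.3 covers all countable Vapnik-Červonenkis classes of functions, at the cost of a small displacement of the boundary that cannot be dispensed with. Theorems 2.5 and 2.6 show that, for accompanying processes, the growth condition $\log m=o(\sqrt n)$ in $\mathbb R^m$ and the Vapnik-Červonenkis condition for sets are necessary as well as sufficient. For fixed $m$, the earlier rates in $n$ are better than ours.

The method comes from the study of Boolean functions. Grouping summands in blocks is due to Peres (2004), and Blais, O'Donnell and Wimmer (2010) carried such bounds over to general product laws. O'Donnell, Servedio and Tan (2022) used Kane's argument to prove a Littlewood-Offord inequality for polytopes, of which Proposition 2.1 is a version for arbitrary laws and infinite classes. The main further step is to pass from resampling observations to changing their number, simultaneously for functions with unrelated scales and tails.

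## 2. Main results

We fix $n$ and write $L=L_n(\mathcal F)$, which we may assume finite in the first two results. Let $T'_l$ denote the sums of an independent copy of the sample, and let $\tilde T_l=T'_l-T_l$. We begin with an inequality of Kolmogorov-Rogozin type.

**PROPOSITION 2.1.** Let $l\ge1$ and $1\le M\le2n$. Let $q:\mathcal F\to[0,\infty)$ satisfy $\Pr\{\tilde T_l(f)\ge q(f)\}\ge1/8$ for all $f$. Then, for every boundary $t$,

$$\Pr\{T_M\le t+q,\ T_M\not\le t\}\le C(lL/M)^{1/2}.$$

PROOF. We may assume that $l\le M$. Put $b=\lfloor M/l\rfloor\ge M/2l$, and form $b$ consecutive blocks of length $l$ in each of the two samples. Let $D_j$ be the sum over the $j$-th block of the second sample minus the corresponding sum for the first. Thus $D_j(f)=f(z_j)$, where the $z_j$ are independent and identically distributed signed samples of length $2l\le4n$.

We first show that, for every boundary $t'$,

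$$\sum_{j\le b}\Pr\big(\{T_M\le t'\}\,\triangle\,\{T_M+D_j\le t'\}\big)\le C(bL)^{1/2}.\tag{2.1}$$

Exchange the $j$-th blocks of the two samples whenever $\varepsilon_j=1$. This preserves their joint law. It turns $T_M$ into $y+\frac12\sum_i\varepsilon_iD_i$, where $y=T_M+\frac12\sum_iD_i$, and it turns $T_M+D_j$ into the same expression with $\varepsilon_j$ reversed. Hence the left side of (2.1) is the expectation of $J(\bigcup_fU_f)$, where

$$U_f=\Big\{\varepsilon:\ y(f)+\tfrac12\sum_i\varepsilon_iD_i(f)>t'(f)\Big\}.$$

For fixed samples, Lemma 1.3 applies with $\sigma^f_j=2I\{f(z_j)\ge0\}-1$. Now (1.1) gives (2.1).

Let $H$ be the event in the statement and put

$$Y=\sup_f\Big|b^{-1}\sum_{j\le b}I\{D_j(f)\ge q(f)\}-\Pr\{D_1(f)\ge q(f)\}\Big|.$$

By (1.2), $EY\le C(L/b)^{1/2}$. On $H$ there is an $f$ with $T_M(f)>t(f)$. A fraction at least $1/8-Y$ of the indices $j$ satisfy $D_j(f)\ge q(f)$, and for each of them $T_M+D_j\not\le t+q$. Therefore

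$$\tfrac18I_H\le Y+b^{-1}\sum_{j\le b}I\{T_M\le t+q,\ T_M+D_j\not\le t+q\}.$$

Take expectations and use (2.1) with $t'=t+q$. ∎

**THEOREM 2.2.** Let $\mathcal F$ be countable and let $P$ be arbitrary. Let $1\le k\le n$, and choose $a$ so that $ka(f)$ is a median of $T_k(f)$ for every $f$. Put $V_j=T_j-ja$.

(a) For all integers $j,j'\in[n/4,2n]$ and every boundary $t$,

$$\Pr\big(\{V_j\le t\}\,\triangle\,\{V_{j'}\le t\}\big)\le C\Big(1+\frac{|j-j'|}k\Big)\Big(\frac{kL}n\Big)^{1/2}.$$

(b) If $k=\lceil\sqrt n\rceil$, then

$$\Delta_n(\mathcal F,P,a)\le\sup_t\Pr\big(\{T_n\le t\}\,\triangle\,\{Z_n^a\le t\}\big)\le CL^{1/2}n^{-1/4}.$$

If $P$ is symmetric, we may take $a=0$.

PROOF. We first attach a sequence of scales to each function. In this proof $r$ runs over $1,2,4,8,\dots$. Let

$$q_r(f)=\min\{s\ge0:\Pr\{|\tilde T_k(f)|>s\}\le1/r\}.$$

Then $q_1=0$, $q_r$ is nondecreasing in $r$, and $\Pr\{|\tilde T_k(f)|\ge q_r(f)\}\ge1/r$. The variable $\tilde T_{rk}(f)$ is a sum of $r$ independent copies of the symmetric variable $\tilde T_k(f)$. Lévy's inequality for the largest summand therefore gives

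$$\Pr\{\tilde T_{rk}(f)\ge q_r(f)\}\ge\tfrac14\big(1-(1-1/r)^r\big)>\tfrac18.\tag{2.2}$$

Since $0$ is a median of $V_k(f)$, we have $\Pr\{|V_k(f)|>s\}\le2\Pr\{|\tilde T_k(f)|>s\}$. By Proposition 1.2,

$$\Pr\{|V_l(f)|>10q_r(f)\}\le6/r,\qquad1\le l\le k.\tag{2.3}$$

Next we measure how narrowly a vector $y\in\mathbb R^{\mathcal F}$ crosses the boundary. Put $\psi(y)=0$ if $y\le t$, and otherwise

$$\psi(y)=\inf\{6/r:\ y\not\le t+10q_r\}.$$

If $\psi(y)>0$, then $\psi(y)=6/r$ for some $r$ with $y\le t+10q_{2r}$, and also $y\not\le t$. Cut the region between $t$ and $t+10q_{2r}$ into ten strips of width $q_{2r}$. By (2.2), Proposition 2.1 applies to each strip with $l=2rk$; the shift $Ma$ is absorbed in the boundary. Thus, for $n/4\le M\le2n$,

$$E\psi(V_M)\le C\sum_r\frac1r\Big(\frac{rkL}n\Big)^{1/2}\le C\Big(\frac{kL}n\Big)^{1/2}.\tag{2.4}$$

Now let $1\le l\le k$ and $n/4\le M-l<M\le2n$. We bound the two parts of the symmetric difference for $V_{M-l}$ and $V_M$.

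Condition on $V_{M-l}=y\not\le t$. For any $r$ with $y\not\le t+10q_r$, choose $f$ with $y(f)>t(f)+10q_r(f)$. The event $V_M\le t$ forces the independent increment $(V_M-V_{M-l})(f)$ to be smaller than $-10q_r(f)$. By (2.3), this has probability at most $6/r$. Taking the infimum over $r$, we get

$$\Pr\{V_{M-l}\not\le t,\ V_M\le t\}\le E\psi(V_{M-l}).\tag{2.5}$$

For the other part, the function that crosses the boundary depends on the increment, so we use exchangeability. Put $b=\lfloor M/l\rfloor\ge n/8k$ and $W_i=V_{il}-V_{(i-1)l}$ for $i\le b$. Then

$$\Pr\{V_M\not\le t,\ V_{M-l}\le t\}=E\Big[b^{-1}\sum_{i\le b}I\{V_M\not\le t,\ V_M-W_i\le t\}\Big].\tag{2.6}$$

Let

$$Y=\sup_{f,r}\Big|b^{-1}\sum_{i\le b}I\{W_i(f)>10q_r(f)\}-\Pr\{W_1(f)>10q_r(f)\}\Big|.$$

Each event here says that the sum of $f$ over a block exceeds $la(f)+10q_r(f)$. So (1.2) gives $EY\le C(kL/n)^{1/2}$.

Suppose that $V_M(f)>t(f)+10q_r(f)$ for some $f$ and $r$. Every index counted in (2.6) then satisfies $W_i(f)>10q_r(f)$, and by (2.3) the fraction of such indices is at most $6/r+Y$. Hence the average in (2.6) is always at most $\psi(V_M)+Y$, and

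$$\Pr\{V_M\not\le t,\ V_{M-l}\le t\}\le E\psi(V_M)+C(kL/n)^{1/2}.\tag{2.7}$$

By (2.4), (2.5) and (2.7), assertion (a) holds when $|j-j'|\le k$. The general case follows by moving from $j$ to $j'$ in steps of length at most $k$.

For (b), note that $T_n=na+V_n$ and $Z_n^a=na+V_N$. Condition on $N$ and apply (a) to the boundary $t-na$. The bounds $E|N-n|\le\sqrt n$ and $\Pr\{N\notin[n/4,2n]\}\le2/n$ finish the proof. ∎

By Lemma 1.1 and Sauer's lemma, Theorem 2.2 gives

$$\Delta_n(\mathcal F,P,a)\le C(d\log2n)^{1/2}n^{-1/4}\quad\text{for}\quad\mathcal F=\{wI_A:A\in\mathcal C\},\tag{2.8}$$

where $\mathcal C$ is a countable class of measurable sets of dimension at most $d$ and $w$ is any measurable real function. A general Vapnik-Červonenkis class of functions may have $L_n(\mathcal F)=\infty$. For such classes we have the following result.

**THEOREM 2.3.** Let $\mathcal F$ be a countable Vapnik-Červonenkis class of functions of dimension at most $d$, $d\ge1$. For every $P$, $n$ and $u>0$ there is a centering $a$ such that, for every boundary $t$,

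$$\Pr\{T_n\le t\}\le\Pr\{Z_n^a\le t+u/n\}+\delta,\qquad\Pr\{Z_n^a\le t\}\le\Pr\{T_n\le t+u/n\}+\delta,$$

where

$$\delta=C(d\log2n)^{1/2}n^{-1/4}+2P\{F>u\}.$$

If $P$ is symmetric, we may take $a=0$.

When $F$ is finite, any $u$ with $P\{F>u\}\le n^{-1/4}$ makes the error independent of $P$.

PROOF. We may assume that $\gamma=P\{F>u\}\le1/2$. Put $\eta=u/(3n^2)$. Let $\hat f=f$ on $\{F>u\}$. On $S_0=\{F\le u\}$, let $\hat f$ be $f$ rounded towards zero to a multiple of $\eta$.

For $x\in S_0$, the value $\hat f(x)$ is determined by which of the points $(x,i\eta)$, $1\le|i|\le3n^2$, belong to $G(f)$. By Sauer's lemma, the rounded family has at most $(6en^2h/d)^d$ restrictions to $h\ge d$ points of $S_0$. By Lemma 1.1, its parameter $L_n$ on $S_0$ is at most $Cd\log2n$.

Let $P^0$ and $P^1$ be the conditional laws on $S_0$ and on its complement; the latter is not needed if $\gamma=0$. Let $a$ be the centering of Theorem 2.2(b) for the rounded family under $P^0$. Rounding towards zero preserves symmetry, so $a=0$ is allowed when $P$ is symmetric.

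We treat the two parts of the law separately, as in Kolmogorov (1956) and Le Cam (1965). Let $V^0_j$ and $V^1_j$ be the partial sums of $\hat f-a(f)$ along independent samples from $P^0$ and $P^1$. Let $\hat T_n$ and $\hat Z_n^a$ denote the processes of the rounded family under $P$. In law,

$$\hat T_n-na=V^0_{n-K}+V^1_K,\qquad\hat Z_n^a-na=V^0_{N_0}+V^1_{N_1}.$$

Here $K$ is binomial with parameters $n,\gamma$, and $N_0,N_1$ are Poisson with means $n(1-\gamma)$ and $n\gamma$. These three variables are independent of each other and of the samples.

The total variation distance between the laws of $K$ and $N_1$ is at most $\gamma$ (Barbour and Hall (1984)). So we may replace $N_1$ by $K$ at the cost of an error $\gamma$. Next condition on $K$, $N_0$ and $V^1$, and apply Theorem 2.2(a) to $V^0$, with $j=n-K$, $j'=N_0$ and boundary $t-na-V^1_K$. Both indices have mean $n(1-\gamma)\in[n/2,n]$ and variance at most $n$. They therefore lie in $[n/4,2n]$ except with probability $C/n$, and $E|j-j'|\le(2n)^{1/2}$. It follows that

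$$\sup_t\big|\Pr\{\hat T_n\le t\}-\Pr\{\hat Z_n^a\le t\}\big|\le C(d\log2n)^{1/2}n^{-1/4}+\gamma.$$

Finally, $\|T_n-\hat T_n\|_{\mathcal F}\le n\eta$. Also $\|Z_n^a-\hat Z_n^a\|_{\mathcal F}\le2n\eta$ unless $N>2n$, an event of probability at most $1/n$. Since $3n\eta=u/n$, the theorem follows. ∎

For the norm of the symmetrized sums, the envelope disappears from the statement.

**COROLLARY 2.4.** Let $\mathcal F$ be as in Theorem 2.3 and put $M_j=\|\sum_{i\le j}\varepsilon_if(X_i)\|_{\mathcal F}$. For every $P$, $n$ and $s>0$,

$$\Pr\{M_n\le s\}\le\Pr\{M_N\le(1+1/n)s\}+C(d\log2n)^{1/2}n^{-1/4},$$

and the same inequality holds with $M_n$ and $M_N$ interchanged.

PROOF. Consider the functions $(\sigma,x)\mapsto\pm\sigma f(x)$ on $\{-1,1\}\times S$. By Sauer's lemma they form a class of dimension at most $Cd$, and the law of $(\varepsilon_1,X_1)$ is symmetric for this class. If $P\{F>s\}\le n^{-1/4}$, apply Theorem 2.3 with $u=s$ and $t\equiv s$.

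Otherwise we use Kleitman's (1970) theorem (see Bollobás (1986), Section 4): if $v_1,\dots,v_K$ are vectors of norm greater than $s$ in a normed space, then a closed ball of radius $s$ contains $\sum_i\varepsilon_iv_i$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le C(K+1)^{-1/2}$.

Condition on the sample, and let $K$ be the number of observations with $F(X_i)>s$. Condition also on the signs of the other observations. Apply Kleitman's theorem to the supremum norm over a finite subclass on which these $K$ observations already have norm greater than $s$. Since $K$ is binomial or Poisson with mean at least $n^{3/4}$, both $\Pr\{M_n\le s\}$ and $\Pr\{M_N\le s\}$ are at most $Cn^{-3/8}$. ∎

In particular, $M_n/b_n$ and $M_N/b_n$ have the same limit laws for any constants $b_n>0$. This remains true when $P$ and $\mathcal F$ vary with $n$, provided that $d\log n=o(\sqrt n)$.

We turn to necessity. Let $\mathcal F_m=\{f_1,\dots,f_m\}$ be the coordinate functions on $\mathbb R^m$. For this class $\Delta_n$ is Kolmogorov's distance between distribution functions.

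**THEOREM 2.5.** (a) For $\mathcal F_m$, with the centering of Theorem 2.2(b),

$$\sup_{P,t}\Pr\big(\{T_n\le t\}\,\triangle\,\{Z_n^a\le t\}\big)$$

lies between two absolute positive multiples of $\min\{1,(\log2m)^{1/2}n^{-1/4}\}$, for all $m$ and $n$.

(b) For any sequence $m=m_n$, we have $\sup_P\inf_a\Delta_n(\mathcal F_m,P,a)\to0$ if and only if $\log m=o(\sqrt n)$.

PROOF. The upper bound in (a) and sufficiency in (b) follow from Theorem 2.2 and Lemma 1.1(a). For the rest, let $P$ be standard Gaussian. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

(a) Here $a=0$. Choose $x$ with $\Phi(x)^m=1/2$. Then $1/(2m)\le\bar\Phi(x)\le1/m$, and the usual tail estimates give $m\varphi(x)\ge c(\log2m)^{1/2}$. Put $h=n^{-1/4}$ and

$$H=\{x-h<n^{-1/2}\max_iT_n(f_i)\le x\}.$$

Concavity of $\log\Phi$ gives $\Phi(x-h)\le\Phi(x)e^{-h\varphi(x)}$. Hence

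$$\Pr(H)\ge\tfrac12\big(1-e^{-mh\varphi(x)}\big)\ge c\min\{1,(\log2m)^{1/2}n^{-1/4}\}.$$

Independently of $H$, we have $N\ge n+\sqrt n$ with probability at least $c$. Given these two events, the further observations increase the largest coordinate of $T_n$ by at least $n^{1/4}=h\sqrt n$ with probability at least $\bar\Phi(1)$. When this happens, $T_n\le t$ and $T_N\not\le t$ for $t\equiv x\sqrt n$.

(b) Suppose that, along a subsequence, $\log m\ge\kappa\sqrt n$ for some $\kappa>0$, and that $\Delta_n\to0$ for some centerings $a=(a_i)$. Put $x=\kappa^{1/2}n^{1/4}$.

There are at least $m/4n$ coordinates for which the numbers $\arctan(xa_i)$ lie in one interval of length $1/n$. Along a further subsequence, $xa_i\to\theta\in[-\infty,\infty]$ uniformly over these coordinates. Choose $\lambda\in\{1/2,1\}$ such that $\beta=\lambda(\lambda\kappa/2-\theta)\ne0$.

Fix $v>0$. Among the selected coordinates take a set $\Lambda$ of cardinality $\lfloor v/\bar\Phi(\lambda x)\rfloor$. This is possible for large $n$, because $1/\bar\Phi(\lambda x)\le e^{(1+o(1))\kappa\sqrt n/2}$. Let $t=\lambda x\sqrt n$ on $\Lambda$ and $t=\infty$ elsewhere. Then $\Pr\{T_n\le t\}\to e^{-v}$.

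Given $N=n+y\sqrt n$, the coordinates of $Z_n^a$ are independent, and

$$\Pr\{Z_n^a\le t\mid N\}=\prod_{i\in\Lambda}\Phi(\tau_i),\qquad\tau_i=\frac{\lambda x+ya_i}{(1+y/\sqrt n)^{1/2}}.$$

Uniformly for $i\in\Lambda$ and for $y$ in compact subsets of $\mathbb R\setminus\{0\}$, we have $x(\tau_i-\lambda x)\to y(\theta-\lambda\kappa/2)$. Moreover, $\bar\Phi(\lambda x+z/x)/\bar\Phi(\lambda x)\to e^{-\lambda z}$ locally uniformly in $z$. So the product tends to $\exp(-ve^{\beta y})$; the case of infinite $\beta$ follows by monotonicity.

Since $(N-n)/\sqrt n$ converges in law to a standard normal variable $g$, we conclude that

$$E\exp(-ve^{\beta g})=e^{-v}\quad\text{for all }v>0.$$

If $\beta$ is finite, this contradicts the uniqueness of Laplace transforms. If $\beta$ is infinite, the left side is constantly $1/2$, again a contradiction. ∎

The last theorem is an analogue, for accompanying processes, of Durst and Dudley's (1981) description of the classes of sets that are Donsker for every law.

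**THEOREM 2.6.** Let $\mathcal C$ be a countable class of measurable sets and $\mathcal F=\{I_A:A\in\mathcal C\}$. Then $\sup_P\inf_a\Delta_n(\mathcal F,P,a)\to0$ if and only if $\mathcal C$ is a Vapnik-Červonenkis class. If it is not, the lower limit is at least $1/2$.

PROOF. Sufficiency is (2.8). Suppose that $\mathcal C$ has infinite dimension. Put $\rho_n=\min(\Pr\{N>n\},\Pr\{N<n\})$, so that $\rho_n\to1/2$. Let $P$ be uniform on a shattered set of $M>n$ points, and put $\eta=n(n+1)/M$. Let $\mathcal C'$ consist of the members of $\mathcal C$ that contain exactly $n+1$ of these points.

Suppose first that $a(I_A)\ne0$ for some $A\in\mathcal C'$. Each of $T_n(I_A)$ and $T_N(I_A)$ vanishes with probability at least $1-\eta$. Since $Z_n^a(I_A)=T_N(I_A)-(N-n)a(I_A)$, we get $\Pr\{Z_n^a(I_A)>0\}\ge\rho_n-\eta$. Thus $\Delta_n\ge\rho_n-2\eta$.

Suppose now that $a$ vanishes on $\mathcal C'$. We always have $T_n(I_A)\le n$ for all $A\in\mathcal C'$. But when $N>n$, some $A\in\mathcal C'$ contains $X_1,\dots,X_{n+1}$, and then $Z_n^a(I_A)>n$. Thus $\Delta_n\ge\rho_n$.

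Letting $M\to\infty$ completes the proof. ∎

**REMARKS.** (a) The displacement of the boundary in Theorem 2.3 cannot be omitted, even for bounded classes of dimension one. Enumerate the finite subsets of $\mathbb N$ as $A_1,A_2,\dots$ and put $f_i=3^{-i}(1+I_{A_i})$. The graphs are nested, so the class has dimension one. The factors $3^{-i}$ and the added constant can be absorbed in $t$ and $a$. Hence $\inf_a\Delta_n$ is the same as for $\{I_{A_i}\}$, and Theorem 2.6 applies.

(b) In the setting of Romo (1991), $1\le p<2$ and $\sup_ss^pP\{F>s\}<\infty$. We may then take $u$ of order $n^{1/(4p)}$, and the displacement $u/n$ tends to zero before any normalization.

The approximation also holds where no Radon limit exists. Take $X=(R,Y)$, with $R$ and $Y$ independent, $Y$ uniform on $[0,1]$, $R$ symmetric and $\Pr\{|R|>s\}=s^{-p}$ for $s\ge1$. Let $\mathcal F$ consist of the functions $rI\{y\le s\}$, $s\in\mathbb Q\cap[0,1]$. Large jumps at different values of $y$ are far apart in $\ell^\infty(\mathcal F)$, so Romo's tightness condition fails. Nevertheless (2.8) applies, and $n^{-1/p}Z_n^0$ is a symmetric $p$-stable Lévy process with its jumps smaller than $n^{-1/p}$ removed.

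(c) Let $P$ be a symmetric law on a Hilbert space and let $Q$ be an intersection of $m$ closed half-spaces. Theorem 2.2(a), with $k=1$, gives

$$|P^{*n}(Q)-P^{*(n+1)}(Q)|\le C(\log2m)^{1/2}n^{-1/2}.$$

The bound for an odd number of additional summands in Theorem 3 of Götze and Zaitsev (2023) contains the term $Cmn^{-1/2}$.

(d) Theorem 2.5(a) shows that the exponent $1/4$ is exact for the symmetric difference. We do not claim that it is the best exponent for $\Delta_n$. The lower bounds in Theorems 2.5(b) and 2.6 concern accompanying processes with arbitrary centerings, and we have not proved them for all infinitely divisible laws.

## REFERENCES

ALEXANDER, K.S. (1987). The central limit theorem for empirical processes on Vapnik-Červonenkis classes. *Ann. Probab.* 15, 178-203.

ARAK, T.V. and ZAITSEV, A.Yu. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174.

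BARBOUR, A.D. and HALL, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473-480.

BLAIS, E., O'DONNELL, R. and WIMMER, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning* 80, 273-294.

BOLLOBÁS, B. (1986). *Combinatorics.* Cambridge University Press.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309-2352.

CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

DURST, M. and DUDLEY, R.M. (1981). Empirical processes, Vapnik-Červonenkis classes and Poisson processes. *Probab. Math. Statist.* 1, 109-115.

GÖTZE, F. and ZAITSEV, A.Yu. (2020). Estimates for closeness of convolutions of probability distributions on convex polyhedra. *J. Math. Sci.* 251, 67-73.

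GÖTZE, F. and ZAITSEV, A.Yu. (2023). Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. *J. Math. Sci.* 273, 732-737.

KANE, D.M. (2014). The average sensitivity of an intersection of half spaces. *Res. Math. Sci.* 1, Article 13.

KLEITMAN, D.J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.* 5, 155-157.

KOLMOGOROV, A.N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* 1, 384-394.

LE CAM, L. (1965). On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, 179-202. Springer, Berlin.

MONTGOMERY-SMITH, S.J. (1993). Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14, 281-285.

O'DONNELL, R., SERVEDIO, R.A. and TAN, L.-Y. (2022). Fooling polytopes. *J. ACM* 69. arXiv:1808.04035.

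PERES, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

PRESMAN, E.L. (1973). On a multidimensional version of the Kolmogorov uniform limit theorem. *Theory Probab. Appl.* 18, 378-384.

ROMO, J. (1991). Stable limits for empirical processes on Vapnik-Červonenkis classes of functions. Working Paper 91-16, Universidad Carlos III de Madrid.

van der VAART, A.W. and WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

ZAITSEV, A.Yu. (1988). Estimates for the closeness of successive convolutions of multidimensional symmetric distributions. *Probab. Theory Related Fields* 79, 175-200.
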